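\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \bf Latent Safety Filters: Short Proofs of the Transfer Bound and the Linear Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A barrier function on the output of a lossy encoder does not by itself bound the safety of the physical state.
Mootz et al.\ proved that a calibrated barrier with bounded gradient, model error and fiber defect does so up to two margins.
They also characterized transfer for linear plants and encoders with affine safety, a bounded initial set, a bounded observable component and no unobservable eigenvalue on the imaginary axis.
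There the defect is finite if the safety function is safety-detectable.
Otherwise no continuous certificate exists, provided safety is bounded above along some trajectory from the interior of the initial set.
We give short, self-contained proofs of both results at full strength.
The main simplification is to prescribe a hidden displacement at the final time and run it backward, which reduces the impossibility statement to one explicit inequality.
Finiteness of the defect follows from one identity, and the invariance in the transfer bound from the sign of a derivative at a minimum.
\end{abstract}

\section{Introduction}\label{sec:intro}

A latent safety filter judges actions from an encoding of the state \cite{nakamura2025}.
Its verdict is the same for all states with the same encoding, and Kim et al.\ show that such filters fail when the encoding omits a quantity on which safety depends \cite{kim2025}.
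Lutkus et al.\ transfer a latent barrier to the physical system with a margin proportional to the error of the latent model \cite{lutkus2025}.
That margin does not measure what the encoder discards.

Mootz, Nili Ahmadabadi and Akhavian add a second margin, the fiber defect \cite{mootz2026}.
Their main result has two parts.
The \emph{transfer bound} \cite[Thm.~1]{mootz2026} turns the two margins into a floor on true safety.
The \emph{linear characterization} \cite[Prop.~2]{mootz2026} shows, under boundedness and non-degeneracy hypotheses, that a detectability condition decides whether such a floor is available.
A later paper studies a data-based counterpart of the defect \cite{mootz2026b}.
We know of no proof of the two results other than the original one.

Most of the work in that proof lies in the linear characterization.
For sufficiency it passes to observability form, splits the hidden block into modes, bounds the resulting cascade, and compares pairs of states on a fiber.
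For necessity it shows that an operator norm grows, extracts by a basis argument an initial displacement with unbounded effect on safety, follows two perturbed trajectories of opposite sign, and concludes along a sequence of times.

These last four steps arise because the displacement is fixed at time zero, after which its effect on safety can oscillate.
We fix it at the time when the certificate is evaluated, where its effect is known exactly.
The paper makes three contributions.

\begin{itemize}
\item For a linear system with affine safety and a ball of initial states, one perturbed trajectory gives an explicit upper bound on every certificate at every time (Proposition~\ref{prop:gap}).
This inequality replaces the four steps above.
\item We prove the transfer bound under its original hypotheses without a comparison lemma or an invariance theorem (Theorem~\ref{thm:transfer}).
The saving here is small, since the original argument is already short.
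\item We prove the linear characterization under its original hypotheses, with a single identity in place of the coordinates and the cascade (Theorem~\ref{thm:linear}).
The same proof characterizes certificates of bounded conservatism, with no continuity assumption and no upper bound on safety (Corollary~\ref{cor:gap}).
\end{itemize}

The statements of both theorems are from \cite{mootz2026}.
So are the chain of inequalities \eqref{eq:chain}, the use of indistinguishable trajectories and of backward contraction of unstable modes, and the closing appeal to continuity.
The detectability condition is functional detectability \cite{hautus1983,fernando2010}, and handling detectability through spectral subspaces is standard in geometric control \cite{wonham1985,trentelman2001}.
Running an unstable displacement backward is an elementary linear instance of the idea behind the inclination lemma \cite{palis1969}.
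The test at a minimum is a classical device for differential inequalities, and related invariance criteria appear in \cite{konda2021,maghenem2021}.
Our contribution is the shorter route, which uses no result of these papers.

\section{Problem Setup}\label{sec:setup}

We work in the setting of \cite{mootz2026}.
A continuously differentiable encoder $E:\mathbb R^{n_x}\to\mathbb R^{n_z}$ gives the representation $z=E(x)$, and a policy $\pi:\mathbb R^{n_z}\to\mathbb R^{n_u}$ gives the input $u=\pi(z)$.
The closed loop
\[
  \dot x=F(x):=f\bigl(x,\pi(E(x))\bigr)
\]
is locally Lipschitz and forward complete on its domain.
Its reachable set from the initial set $X_0$ is $R$, and all trajectories below lie in $R$.

\subsection{Certificates and margins}

True safety is a function $h:\mathbb R^{n_x}\to\mathbb R$.
Choose a reference state $x_z\in E^{-1}(z)\cap R$ for each $z\in E(R)$.
The \emph{fiber defect} and its supremum are
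\[
  D(z):=\sup_{x\in E^{-1}(z)\cap R}\bigl(h(x_z)-h(x)\bigr),\quad
  \bar D:=\sup_{E(R)}D .
\]

\begin{definition}[Certificate and calibration]
A function $\phi:\mathbb R^{n_z}\to\mathbb R$ is a \emph{certificate} if $\phi\circ E\le h$ on $R$.
It is \emph{calibrated} if $\phi(z)\le h(x_z)$ for all $z\in E(R)$.
\end{definition}

A latent model $f_z$ has the residual
\[
  r(x):=\partial E(x)F(x)-f_z\bigl(E(x),\pi(E(x))\bigr).
\]
The $\gamma$-forward-conjugacy assumed in \cite{mootz2026} is the bound $\|r\|\le\gamma$ on the whole domain.
We need it only on $R$.

\subsection{Linear encoders}\label{sec:linsetup}

A \emph{linear system} in this paper is
\begin{equation}\label{eq:lin}
  \dot x=Ax+B\pi(z),\quad z=Cx,\quad h(x)=h_0+w^\top x,
\end{equation}
where $\pi$ is locally Lipschitz and may be nonlinear.
Let $N=\bigcap_{k\ge0}\ker(CA^k)$, so that $Ce^{At}d=0$ for all $d\in N$ and all real $t$.
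The \emph{observable component} of $x$ is its class modulo $N$.
If it is bounded on $R$, then so is every linear map that vanishes on $N$.

Let $N_s$ and $N_u$ be the spectral subspaces of $A|_N$ for the open left and right half-planes.
If $A|_N$ has no eigenvalue on the imaginary axis, then $N=N_s\oplus N_u$.

\begin{definition}[Safety-detectability]
When $N=N_s\oplus N_u$, the function $h$ is \emph{safety-detectable} if $w^\top d=0$ for all $d\in N_u$.
\end{definition}

This is the condition $w_u=0$ of \cite[Def.~4]{mootz2026}, written without coordinates.
The only spectral estimate we use is that the exponential of a Hurwitz matrix decays exponentially.

\subsection{A motivating example}

Let $x=(z,v)\in\mathbb R\times\mathbb R^2$, let $X_0$ be the closed ball of radius $\varepsilon$ about the origin, and take
\[
  \dot z=0,\qquad
  \dot v=\begin{pmatrix}1&-1\\1&1\end{pmatrix}v,\qquad
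  h=1+v_1 .
\]
An initial displacement $v(0)$ changes $h$ at time $t$ by $e^t(v_1(0)\cos t-v_2(0)\sin t)$.
This vanishes infinitely often for every $v(0)$, so an argument that fixes $v(0)$ has to select its times.

Prescribe instead $v(t)=(-\lambda,0)$, which lowers $h$ by exactly $\lambda>0$.
The initial displacement that leads there has norm $\lambda e^{-t}$, so $\lambda=\varepsilon e^t$ is affordable.
Every certificate thus has $\phi(0)\le1-\varepsilon e^t$ for all $t\ge0$, and none exists.

\section{The Obstruction to Transfer}\label{sec:limit}

The computation in the example works for every linear system.
It needs no assumption on the spectrum, no boundedness, and no regularity of the certificate.

\begin{proposition}[Certificate gap]\label{prop:gap}
In the system \eqref{eq:lin}, let $X_0$ contain the closed ball of radius $\varepsilon>0$ about $x(0)$, and let $d\in N$ satisfy $w^\top d=1$.
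Then every certificate $\phi$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:gap}
  \phi\bigl(z(t)\bigr)\;\le\;h\bigl(x(t)\bigr)-\frac{\varepsilon}{\|e^{-At}d\|}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $t$ and put $\lambda=\varepsilon/\|e^{-At}d\|$.
The curve $\tilde x(s)=x(s)-\lambda e^{A(s-t)}d$ has $C\tilde x(s)=z(s)$, so it solves \eqref{eq:lin} with the same input as $x$.
It starts at distance $\varepsilon$ from $x(0)$, so $\tilde x(t)=x(t)-\lambda d$ lies in $R$.
Hence $\phi(z(t))\le h(\tilde x(t))=h(x(t))-\lambda$.
\end{proof}

\section{Transfer Guarantees}\label{sec:transfer}

\subsection{The two margins}

We return to the general closed loop to prove \cite[Thm.~1]{mootz2026}, including its invariance claim.

\begin{theorem}[Transfer bound]\label{thm:transfer}
Let $\phi$ be continuously differentiable and $\alpha>0$. Assume that
\begin{enumerate}
\item[(i)] $\langle\nabla\phi(z),f_z(z,\pi(z))\rangle\ge-\alpha\phi(z)$ and $\|\nabla\phi(z)\|\le L$ on $E(R)$, and $\|r\|\le\gamma$ on $R$,
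\item[(ii)] $\bar D<\infty$,
\item[(iii)] $\phi$ is calibrated.
\end{enumerate}
Put $\sigma_\gamma=L\gamma/\alpha$.
If $\phi(z(0))\ge-\sigma_\gamma$, then for all $t\ge0$ we have $\phi(z(t))\ge-\sigma_\gamma$ and
\[
  h\bigl(x(t)\bigr)\ge\phi\bigl(z(t)\bigr)-D\bigl(z(t)\bigr)\ge-(\sigma_\gamma+\bar D).
\]
\end{theorem}

\begin{proof}
Let $s$ minimize $y=\phi(z(\cdot))$ on $[0,t]$.
Either $s=0$, or
\[
  0\ge\dot y(s)=\langle\nabla\phi,\,f_z+r\rangle\ge-\alpha y(s)-L\gamma .
\]
In both cases $y(t)\ge y(s)\ge-\sigma_\gamma$.
For $x\in R$ and $z=E(x)$, the definition of $D$ and calibration alone give
\begin{equation}\label{eq:chain}
  h(x)\ge h(x_z)-D(z)\ge\phi(z)-D(z)\ge\phi(z)-\bar D .
\end{equation}
Now take $x=x(t)$.
\end{proof}

\subsection{The linear case}

The next theorem is \cite[Prop.~2]{mootz2026}.
Part (i) also records that $h$ itself is bounded, which makes a comparison of states on a fiber unnecessary.

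\begin{theorem}[Linear characterization]\label{thm:linear}
In the system \eqref{eq:lin}, assume that $A|_N$ has no eigenvalue on the imaginary axis, that $X_0$ is bounded, and that the observable component is bounded on $R$.
\begin{enumerate}
\item[(i)] Suppose $h$ is safety-detectable.
Then $h$ is bounded on $R$ and $\bar D<\infty$ for all reference states.
Every calibrated $\phi$ satisfying hypothesis (i) of Theorem~\ref{thm:transfer} therefore transfers with floor $-(\sigma_\gamma+\bar D)$.
\item[(ii)] Suppose $h$ is not safety-detectable, and is bounded above along the trajectory from some interior point of $X_0$.
Then there is no continuous certificate, and no continuous calibrated $\phi$ has $\bar D<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C$ vanishes on $N$, the representation $z$ is bounded on $R$.
So is every continuous function of $z\in\mathbb R^{n_z}$, in particular $u=\pi(z)$.

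(i) Let $P$ be the spectral projection of $A$, on all of $\mathbb R^{n_x}$, for the open left half-plane.
For $x(0)\in X_0$, variation of constants gives
\begin{equation}\label{eq:split}
\begin{split}
  w^\top x(t)={}&w^\top(I-P)x(t)+w^\top Pe^{At}x(0)\\
  &+\int_0^t w^\top Pe^{A(t-s)}Bu(s)\,ds .
\end{split}
\end{equation}
The first term is bounded on $R$, because $(I-P)N=N_u$ and so $w^\top(I-P)$ vanishes on $N$.
The other two are bounded uniformly in $t$ and $x(0)$, because $Pe^{At}$ decays exponentially.
Thus $\bar D\le\sup_Rh-\inf_Rh<\infty$, and Theorem~\ref{thm:transfer} applies.

(ii) Take any $d\in N_u$ with $w^\top d=1$.
Since $e^{-At}d\to0$, inequality \eqref{eq:gap} forces $\phi(z(t))\to-\infty$ along the given trajectory for every certificate $\phi$.
So no certificate is continuous.
A continuous calibrated $\phi$ with $\bar D<\infty$ is excluded too, since by \eqref{eq:chain} the function $\phi-\bar D$ would be a continuous certificate.
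\end{proof}

Taking $P$ on the whole state space is what removes the cascade.
It commutes with $A$, so the coupling from observable to hidden coordinates never appears in \eqref{eq:split}.

Continuity and the upper bound on $h$ enter part (ii) only after \eqref{eq:gap} has been applied.
Without them the argument still gives an equivalence.

\begin{corollary}[Bounded conservatism]\label{cor:gap}
Under the three standing assumptions of Theorem~\ref{thm:linear}, let $X_0$ have nonempty interior.
Then $h$ is safety-detectable if and only if some certificate $\phi$, continuous or not, satisfies $\sup_R(h-\phi\circ E)<\infty$.
\end{corollary}

\begin{proof}
If $h$ is safety-detectable it is bounded on $R$, and the constant $\phi=\inf_Rh$ will do.
If not, \eqref{eq:gap} with $d\in N_u$ gives $h(x(t))-\phi(z(t))\to\infty$ for every certificate and every interior point $x(0)$ of $X_0$.
\end{proof}

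\section{Examples}\label{sec:examples}

\subsection{A saddle}

Take $\dot x_1=-x_1$, $\dot x_2=x_2$, $z=x_1$, $h=1-x_2$ and $X_0=[1,3]\times[-1,1]$.
The product $x_1x_2$ is conserved, and
\[
  R=\{x:\ 0<x_1\le3,\ |x_2|\le3/x_1\}.
\]
The largest certificate on $E(R)=(0,3]$ is therefore $1-3/z$.
Theorem~\ref{thm:linear}(ii) applies with $x(0)=(2,0)$, so continuity cannot be dropped from it.
With $\varepsilon=1$ and $d=(0,-1)$, inequality \eqref{eq:gap} reads $\phi(z(t))\le1-e^t$.
The largest certificate takes the value $1-\tfrac32e^t$ there, so \eqref{eq:gap} gives the exact growth rate of the gap in this example.

\subsection{A hidden cart}

Take $x=(z,p,\dot p)$ with $\dot z=0$, $\ddot p=0$ and $h=1-p$, and let $X_0$ be the closed ball of radius $\varepsilon$ about the origin.
This is a linear version of the drift that \cite[Sec.~V-B]{mootz2026} treats by a separate argument, because its eigenvalues lie on the imaginary axis.
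Proposition~\ref{prop:gap} still applies, and $d$ may depend on $t$.
For $t>0$ the choice $d=(0,-1,-1/t)$ has $e^{-At}d=(0,0,-1/t)$.
Along $x(\cdot)\equiv0$ we obtain $\phi(0)\le1-\varepsilon t$ for all $t>0$, so no certificate exists.

\section{Conclusion}\label{sec:conc}

The transfer bound and the linear characterization of \cite{mootz2026} follow, under their original hypotheses, from a derivative test at a minimum, the chain \eqref{eq:chain}, the identity \eqref{eq:split} and the inequality \eqref{eq:gap}.
The last of these also bounds from below how fast any certificate must fall behind true safety.

The scope of the two theorems is unchanged.
The characterization concerns linear plants and encoders with affine safety.
On the imaginary axis \eqref{eq:gap} remains valid, but it does not detect drift caused by the input and so does not characterize transfer there.

\end{document}
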